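# The Self-Bounding Constant of Semi-bandits Is Instance-Optimal under Limited Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

Zimmert, Luo and Wei (2019) bound the stochastic regret of a semi-bandit algorithm by $O(C_{sto}\log T)$, where $C_{sto}$ is the value of a concave program, and ask whether this constant is optimal on every instance. We show that the answer depends on how much independence there is between rounds. For every action set and every mean vector with small gaps, we construct identically distributed, 3-wise independent losses that force gap-weighted regret $\Omega((C_{sto}+C'_{sto})\log T)$, even with full information. Here $C'_{sto}$ is the same constant for the complementary instance. We match this bound up to a universal factor with a semi-bandit algorithm that needs only uncorrelated losses and has $O(\sqrt T)$ adversarial regret. The degree three is sharp: under 4-wise independence, $C_{sto}$ can be too large by a factor of order $\sqrt d$, where $d$ is the number of arms.

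## 1 Introduction

In a combinatorial semi-bandit, a learner repeatedly picks a set of arms from a fixed family and sees the losses of the arms it picked. Zimmert, Luo and Wei (2019), henceforth ZLW, gave one algorithm whose regret is $O(C_{adv}\sqrt T)$ against an adversary and $O(C_{sto}\log T)$ in a stochastic environment. The constant $C_{sto}$ comes out of a self-bounding argument. They showed that it is tight in the worst case and on two particular action sets, and left its optimality on other instances open. They also stressed that their analysis does not require independent losses.

We find that these two issues are linked. Under pairwise independence, the program defining $C_{sto}$, applied to all arms, describes the optimal regret on every action set. We measure stochastic regret as Lai and Robbins (1985) do, by the sum of the gaps of the actions played. Our contributions are as follows.

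1. For every action set and every mean vector with small gaps, we prove a lower bound $\Omega((C_{sto}+C'_{sto})\log T)$ under 3-wise independence. It applies to any learner with sublinear regret on i.i.d. losses, even one that sees all losses (Section 3.1).
2. We give a semi-bandit algorithm with a matching upper bound and adversarial regret $O(C_{adv}\sqrt T)$. Full information therefore improves the optimal constant by at most a universal factor (Sections 2.1 and 3.1).
3. For the two action sets studied by ZLW, we compute the constant. Arms inside the optimal action now contribute to the $\log T$ term just as the other arms do (Sections 3.2 and 3.3).
4. We show that the lower bound fails by a factor of order $\sqrt d$ under 4-wise independence, and hence also for i.i.d. losses (Section 6).

The lower bound rests on the fact that a 3-wise independent sequence can imitate a different i.i.d. environment for its first $L$ rounds with probability of order $1/L$. Many such imitations can coexist in one sequence, but they share the bounded variance of each arm. The most harmful way to share it is given by the program of ZLW.

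### 1.1 Related work

**Semi-bandits.** Kveton et al. (2015) proved the worst-case lower bound for i.i.d. losses using correlations between arms, which we also need. The instance-optimal i.i.d. constant is given by a change-of-measure program (Graves and Lai, 1997; Combes et al., 2017). That method cannot give our bound, since the i.i.d. constant is zero under full information.

**Best-of-both-worlds.** Self-bounding analyses go back to Wei and Luo (2018) and Zimmert and Seldin (2019). Later semi-bandit work gives data-dependent and variance-dependent bounds (Ito, 2021; Tsuchiya et al., 2023) and efficient algorithms for matroids (Chen and Honda, 2026). We know of no earlier lower bound that matches $C_{sto}$ on all action sets. Our algorithm borrows several ideas: testing before switching to a robust mode (Bubeck and Slivkins, 2012), paying for late detection with earlier negative regret (Auer and Chiang, 2016), and keeping a candidate action through an epoch (Dann et al., 2023). Its robust mode uses the regularizer of ZLW.

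**Dependent losses.** Bandits with dependent noise have mainly been studied under mixing conditions (Grünewälder and Khaleghi, 2019; Zadorozhnyi et al., 2019; Abélès et al., 2025), which pairwise independence does not imply. Caragiannis et al. (2021) study pairwise independence in prophet inequalities. It is classical that $L$ fair, 3-wise independent bits can all agree with probability of order $1/L$ (see Benjamini et al., 2012). Our Lemma 2 is a version of this fact for many directions and all time scales at once. Kolmogorov's maximal inequality also fails under pairwise independence (Narayanan, 2019), and our upper bound has to avoid it.

## 2 Problem Setting and Algorithm

The action set is $\mathcal X\subset\{0,1\}^d$. We discard arms that belong to all actions or to none. In round $t$ the learner plays $X_t\in\mathcal X$ and the environment picks $\ell_t\in[-1,1]^d$. The learner sees the coordinatewise product $X_t\circ\ell_t$ under semi-bandit feedback, and $\ell_t$ under full information.

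In the *adversarial* case $\ell_t$ may depend on the past. Performance is measured by
$$\overline{\mathrm{Reg}}_T=\mathbb E\sum_{t\le T}\langle X_t-x^*,\ell_t\rangle,$$
where $x^*$ has the least expected total loss.

In the *stochastic* case the loss sequence is independent of the learner's randomness, and $\mathbb E\ell_t=\mu$ for all $t$. Write $\Delta_y(\theta)=\langle y,\theta\rangle-\min_{x\in\mathcal X}\langle x,\theta\rangle$ and $\Delta_y=\Delta_y(\mu)$. Performance is measured by
$$R_T=\mathbb E\sum_{t\le T}\Delta_{X_t}.$$
The losses are *$k$-wise independent* if the vectors $\ell_t$ are identically distributed and any $k$ of them are independent. They are *uncorrelated* if $\mathrm{Cov}(\ell_{si},\ell_{ti})=0$ for all $i$ and all $s\ne t$. A learner is *consistent* if $R_T=o(T)$ in every i.i.d. environment.

The two regrets agree when $\ell_t$ has mean $\mu$ conditionally on the past, and can differ otherwise. The proof of ZLW bounds both through the inequality $\overline{\mathrm{Reg}}_T\ge R_T$, which needs their gap assumption to hold conditionally. All our stochastic results concern $R_T$.

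**Notations.** Let $y\oplus z$ be the set of arms on which $y$ and $z$ differ. Suppose that $\langle\cdot,\theta\rangle$ has a unique minimizer $x(\theta)$ in $\mathcal X$. For weights $\alpha\ge0$ on $\mathcal X\setminus\{x(\theta)\}$, put
$$u_i(\alpha)=\sum_{y:\,i\in y\oplus x(\theta)}\alpha_y,\qquad r_\theta(\alpha)=\sum_y\alpha_y\Delta_y(\theta),$$
and define
$$V(\theta)=\max_{\alpha\ge0}\ \sum_{i=1}^d\sqrt{u_i(\alpha)}-r_\theta(\alpha).\tag{1}$$
Constants in $O(\cdot)$ are universal. Constants in $O_*(\cdot)$ and $\Omega_*(\cdot)$, and the meaning of "large", may depend on $\mathcal X$ and $\mu$.

### 2.1 Our algorithm

Epoch $j=1,2,\dots$ has $n=2^j$ rounds and a *reference* vector $\theta_j$, with $\theta_1=0$. The epochs $2^q\le j<2^{q+1}$ form a *stage*. The algorithm is *calm* by default. An *alarm* makes it *alert* for the rest of the current stage and all of the next one.

Set $c=10^{-5}$ and $K=72$. In epoch $j$, set
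$$B=\min\{j^8,\lceil\sqrt n\rceil\},\qquad \epsilon=\min\{1/2,\ j^2/n\},\qquad \eta=1/(7\sqrt n).$$
Let $w=\sqrt j$ in the last epoch of a stage and $w=1$ otherwise. Fix $\bar u\in\mathrm{Conv}(\mathcal X)$ with every $\bar u_i\ge1/d$, and let
$$\Psi(x)=\sum_i\big(-\sqrt{x_i}+(1-x_i)\log(1-x_i)\big).$$

**Algorithm 1 (epoch $j$).** Put $\theta=\theta_j$, $A_0=n\theta/2$, $W=0$ and $k=0$. For $t=1,\dots,n$:

1. *Check, if calm.* Raise the alarm if $\|\theta\|_\infty>2$, if $\theta$ has several minimizers, or if $k=2B$. Otherwise let $\bar x=x(\theta)$, and let $\alpha^\pm$ attain $V(G^\pm)$, where
$$G^\pm=c(1+k/B)\theta\pm W.$$
For each arm, take a $\theta$-cheapest action that differs from $\bar x$ on that arm, and let $\alpha^0$ count these $d$ choices. Put $\beta=\frac KB(\alpha^++\alpha^-+w\alpha^0)$. Raise the alarm if $\|\beta\|_1>1/2$.
2. *If still calm,* mark the round with probability $B/n$.
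   - If it is unmarked, play $\bar x$ and set $\hat\ell_t=\theta$.
   - If it is marked, play each $y\ne\bar x$ with probability $\beta_y$, and $\bar x$ otherwise. Let $p$ be the mean of this distribution and $e_i=(\ell_{ti}-\theta_i)X_{ti}/(Bp_i)$. Set $\hat\ell_t=\theta+ne$, add $e$ to $W$, and increase $k$ by one.
3. *If alert,* compute $z_t=\arg\min_{z\in\mathrm{Conv}(\mathcal X)}\langle z,A_{t-1}\rangle+\Psi(z)/\eta$. Draw $X_t$ with mean $p=(1-\epsilon)z_t+\epsilon\bar u$, and set $\hat\ell_{ti}=(\ell_{ti}+1)X_{ti}/p_i-1$.
4. Set $A_t=A_{t-1}+\hat\ell_t$.

If the epoch ends alert, set $\theta_{j+1}=2A_n/(3n)$. If it ends calm, set $\theta_{j+1}=\theta+W$ when it is the last epoch of its stage, and $\theta_{j+1}=\theta$ otherwise.

In both modes $\hat\ell_t$ is conditionally unbiased for $\ell_t$. Lemma 6 shows that $V(G^\pm)$ is always defined.

**Intuition behind the two modes.** The vector $W$ measures how far the losses appear to have moved from the reference. As $W$ approaches a small fraction of some gap, the maximizer of (1) explores the relevant arms more often. This costs $O(V(\mu))$ per epoch and catches a wrong reference with constant probability, with no union bound over actions. Alert epochs explore enough to make the learner's sampling error negligible. They are expensive but rare.

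## 3 Main Results

### 3.1 Arbitrary action set

Assume that $\mu$ has a unique minimizer $x^*$, and put $C=V(\mu)$. The constant $C_{sto}$ of ZLW is (1) at $\theta=\mu$, with the sum restricted to arms having $x_i^*=0$. Let $C'_{sto}$ be the restriction to arms having $x_i^*=1$. It is the constant $C_{sto}$ of the complementary instance $(\mathbf 1-\mathcal X,-\mu)$. Splitting $r_\mu$ in half and rescaling $\alpha$ gives
$$\max\{C_{sto},C'_{sto}\}\le C\le2(C_{sto}+C'_{sto}).$$

The gap of arm $i$ is $\Delta_{(i)}=\min\{\Delta_y:i\in y\oplus x^*\}$. Put $\Gamma=\sum_i\Delta_{(i)}$.

**Theorem 1.** *For every $\mathcal X$ and every $\mu\in[-\frac12,\frac12]^d$ with a unique minimizer, there is a 3-wise independent loss sequence with mean $\mu$ on which every consistent learner has*
$$\liminf_{T\to\infty}\frac{R_T}{\log_2T}\ \ge\ \frac{C-16\Gamma}{512}.$$
*This holds even if the learner has full information and knows the law of the sequence.*

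For the adversarial case we use the constant of ZLW with their parameter $\gamma=1$:
$$C_{adv}=\max_{x\in\mathrm{Conv}(\mathcal X)}\ \sum_{i:x_i^*=0}\sqrt{x_i}+\sum_{i:x_i^*=1}(1-\log(1-x_i))(1-x_i).$$
They show that $C_{adv}=O(\sqrt{md})$ when actions have at most $m$ arms.

**Theorem 2.** *In the adversarial case, Algorithm 1 has $\overline{\mathrm{Reg}}_T=O(C_{adv}\sqrt T)$. On every uncorrelated loss sequence whose mean has a unique minimizer, it has*
$$R_T=O\big((C+\Gamma)\log T\big)+O_*\big(\sqrt{\log T}\big).$$

Both proofs use the dual form of (1).

**Lemma 1.** *Let $\alpha$ attain $V(\theta)$. Then every $u_i=u_i(\alpha)$ is positive, and the numbers $\delta_i=1/(2\sqrt{u_i})$ satisfy*
$$\sum_{i\in y\oplus x(\theta)}\delta_i\le\Delta_y(\theta)\quad\text{for all }y\in\mathcal X.\tag{2}$$
*Moreover, $V(\theta)=r_\theta(\alpha)=\frac12\sum_i\sqrt{u_i}=\sum_i1/(4\delta_i)$. Every positive vector $\delta'$ satisfying (2) has $V(\theta)\le\sum_i1/(4\delta'_i)$.*

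Say that $\mu\in[-\frac12,\frac12]^d$ has *small gaps* if its minimizer is unique and every $\Delta_{(i)}\le1/16$. Then $\delta_i\le1/16$, so $C\ge4d\ge64\Gamma$, and the two theorems match.

**Corollary.** *For every action set and every $\mu$ with small gaps, the optimal asymptotic regret of consistent learners over pairwise independent sequences with mean $\mu$ is*
$$\Theta\big((C_{sto}+C'_{sto})\log T\big),$$
*with universal constants. This holds under both semi-bandit and full-information feedback, and also over 3-wise independent sequences.*

### 3.2 Special case: full combinatorial set

For $\mathcal X=\{0,1\}^d$ we have $r_\mu(\alpha)=\sum_i|\mu_i|u_i(\alpha)$, so $C=\sum_i1/(4|\mu_i|)$. With small gaps, the optimal regret is therefore of order $\sum_i\log T/|\mu_i|$. For i.i.d. losses, ZLW show that an arm with $\mu_i<0$ costs only $O(1/|\mu_i|)$ in total. That guarantee cannot be extended to 3-wise independent losses.

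### 3.3 Special case: $m$-set

Let $\mathcal X$ consist of all sets of size $m$, and let $\mu_1\le\dots\le\mu_m<\mu_{m+1}\le\dots\le\mu_d$. Then $\Delta_{(i)}=\mu_{m+1}-\mu_i$ for $i\le m$, and $\Delta_{(i)}=\mu_i-\mu_m$ for $i>m$.

The numbers $\delta_i'=|\mu_i-(\mu_m+\mu_{m+1})/2|\ge\Delta_{(i)}/2$ satisfy (2), and always $\delta_i\le\Delta_{(i)}$. Lemma 1 gives
$$\sum_{i=1}^d\frac1{4\Delta_{(i)}}\le C\le\sum_{i=1}^d\frac1{2\Delta_{(i)}}.$$
For $m=1$, prediction with expert advice under pairwise independence thus has the regret rate of a multi-armed bandit.

## 4 Proof of Theorem 1

The dependence between rounds is supplied by the following lemma, proved in Appendix A.

**Lemma 2.** *For every $\nu\ge1$ there are an integer $n_0$ and a 3-wise independent sequence $(b_t)$, uniform on $\{\pm1\}^\nu$, with the following property. There are disjoint events $E_{l,k}$, for $l\le\nu$ and $k\ge1$, of probability $1/(8L_k)$, where $L_k=2^kn_0$. Given $E_{l,k}$, the first $L_k/2$ terms are i.i.d. uniform on $\{b:b^l=1\}$.*

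*Proof of Theorem 1.* **An integer program.** Let $\alpha^\circ$ maximize
$$F(\alpha)=\frac14\sum_i\sqrt{u_i(\alpha)}-r_\mu(\alpha)$$
over nonnegative integer vectors. We first compare its value with $C$.

For $z\ge0$ we have $\sqrt z\ge(3z-z^2)/2$. Applied to $z=N/\lambda$, this shows that a Poisson variable $N$ of mean $\lambda$ has $\mathbb E\sqrt N\ge\sqrt\lambda-1/(2\sqrt\lambda)$. Take $\alpha$ and $\delta$ from Lemma 1 at $\mu$, and evaluate $F$ at independent Poisson variables with means $\alpha_y/16$. Taking expectations gives
$$F(\alpha^\circ)\ge\frac C{16}-\sum_i\delta_i\ge\frac C{16}-\Gamma.\tag{3}$$
We may therefore assume that $\alpha^\circ\ne0$.

Put $N_i=u_i(\alpha^\circ)$. Increasing $\alpha^\circ_y$ by one cannot increase $F$, and $\sqrt{N+1}-\sqrt N\ge1/(3\sqrt N)$ for $N\ge1$. Hence
$$\sum_{i\in y\oplus x^*,\ N_i\ge1}\frac1{4\sqrt{N_i}}\le3\Delta_y\quad\text{for all }y.\tag{4}$$

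**The losses.** List the actions as $y_1,\dots,y_\nu$, with multiplicities $\alpha^\circ$, and take $(b_t)$ from Lemma 2. Let $\Sigma_{ti}$ be the sum of the $N_i$ signs $b_t^l$ for which $i\in y_l\oplus x^*$.

The second and fourth moments of a sum of signs give $\mathbb E|\Sigma_{ti}|\ge\sqrt{N_i/3}$. We can therefore choose $\lambda_i\in[0,\frac12]$ with $\lambda_i\mathbb E|\Sigma_{ti}|=\sqrt{N_i}/4$. Define
$$\ell_{ti}=\mu_i+(2x_i^*-1)\,\lambda_i\,\mathrm{sign}(\Sigma_{ti}),\qquad \mathrm{sign}(0)=0.$$
These losses lie in $[-1,1]^d$, have mean $\mu$, and are 3-wise independent.

Let $\mathcal D_l$ be the law of $\ell_t$ given $b_t^l=1$. By symmetry among the signs, its mean is $\mu+v_l$, where
$$v_{li}=\frac{2x_i^*-1}{4\sqrt{N_i}}\ \text{ for }i\in y_l\oplus x^*,\qquad v_{li}=0\ \text{ otherwise}.$$

**Optimal actions for $\mathcal D_l$ are costly.** Let $y$ be any minimizer of $\mu+v_l$. By (4), and by comparison with $y_l$,
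$$-2\Delta_y\le\langle y-x^*,\mu+v_l\rangle\le\langle y_l-x^*,\mu+v_l\rangle=\Delta_{y_l}-\|v_l\|_1.$$
Thus $\Delta_y\ge g_l:=\frac12\max\{0,\|v_l\|_1-\Delta_{y_l}\}$. Since $\sum_l\|v_l\|_1=\frac14\sum_i\sqrt{N_i}$, we have $\sum_lg_l\ge F(\alpha^\circ)/2$.

**Summing over scales.** On i.i.d. losses from $\mathcal D_l$, a consistent learner plays minimizers of $\mu+v_l$ in all but $o(L)$ of the first $L$ rounds, in expectation. So whenever $L_k\le T$, the event $E_{l,k}$ contributes to $R_T$ at least
$$\frac1{8L_k}\cdot\frac{L_k}2\,(1-o(1))\,g_l=(1-o(1))\frac{g_l}{16}\qquad(k\to\infty).$$
The events are disjoint and gaps are nonnegative, so these contributions add. There are $\log_2T-O_*(1)$ values of $k$. The lower limit is therefore at least $F(\alpha^\circ)/32$, and (3) completes the proof. ∎

## 5 Proof of Theorem 2

We state three lemmas about a single epoch and prove them in Appendix B.

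**Lemma 3.** *In the adversarial case, the expected regret against $x^*$ over the first $t$ rounds of epoch $j$ is at most*
$$O(C_{adv}\sqrt n)+\mathbb E\big[\Delta_{x^*}(A_0)-\Delta_{x^*}(A_t)\big].$$
*Moreover, $\Delta_{x^*}(n\theta_{j+1})\le\Delta_{x^*}(A_n)$.*

For the stochastic case, take $\delta$ from Lemma 1 at $\mu$ and define
$$\|v\|_\delta^2=\sum_i\frac{v_i^2}{\delta_i},\qquad \psi_\rho(v)=\max_{y\in\mathcal X}\big(|\langle y-x^*,v\rangle|-\rho\Delta_y\big)\ge0.$$
The function $\psi$ is subadditive and positively homogeneous in the pair $(\rho,v)$, and nonincreasing in $\rho$. By (2) and Cauchy–Schwarz,
$$\langle y-x^*,v\rangle^2\le\Delta_y\|v\|_\delta^2,\qquad\text{so}\qquad\psi_\rho(v)\le\frac{\|v\|_\delta^2}{4\rho}.\tag{5}$$
If $\bar x$ minimizes $\theta$, then $\Delta_{x^*}(\theta)+\Delta_{\bar x}=\langle x^*-\bar x,\theta-\mu\rangle$. For $\rho\le1/2$ this gives
$$\Delta_{x^*}(\theta)+\tfrac12\Delta_{\bar x}\le\psi_\rho(\theta-\mu).\tag{6}$$

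Call an epoch *open* if the algorithm is calm just before its first check. Let $\tau$ be the number of calm rounds in the epoch, so $\tau=0$ if it is not open. Numbering rounds within the epoch, define three errors:
$$s_t=\frac1n\sum_{r\le t}(\ell_r-\mu),\qquad M_t=\frac1n\sum_{r\le t\wedge\tau}(\hat\ell_r-\ell_r),\qquad M_t'=\frac1n\sum_{\tau<r\le t}(\hat\ell_r-\ell_r).$$
Given the whole loss sequence, $M$ and $M'$ are martingales. Since the losses are uncorrelated,
$$\mathbb E\|s_t\|_\delta^2\le4C/n.\tag{7}$$
Put $\rho_0=100c=10^{-3}$.

**Lemma 4.** *For large $j$, each of the following is $O(C/n)$:*
$$\mathbb E\big[\psi_{2\rho_0}(\theta_j-\mu)\,\mathbb I\{j\text{ is open}\}\big],\qquad\mathbb E\,\psi_{1/18}(M_n),\qquad\mathbb E\max_t\psi_{1/18}(M_t').$$

**Lemma 5.** *For large $j$, an alarm is raised in epoch $j$ with probability $O_*(j^{-4})$. The actions other than $\bar x$ played in its calm rounds have expected total gap $O(C+w\Gamma)$.*

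*Proof of Theorem 2.* Epoch $j+1$ starts from $A_0=n\theta_{j+1}$, and epoch 1 starts from zero. The bounds of Lemma 3 therefore telescope, which proves the adversarial claim.

In the stochastic case, fix a large $j$. We bound three kinds of cost.

**Calm rounds.** By (6) and Lemma 4, playing $\bar x$ costs $O(C)$. The other actions cost $O(C+w\Gamma)$ by Lemma 5.

**Mixing with $\bar u$.** Epoch $j$ has alert rounds only after an alarm in one of the epochs in $[j/4,j]$. This has probability $O_*(j^{-3})$, so mixing costs at most $dj^2\cdot O_*(j^{-3})=O_*(1/j)$.

**The points $z_t$.** Let $Y_j=\psi_{1/6}(\theta_j-\mu)$. If epoch $j$ ends calm, then epoch $j+1$ is open and Lemma 4 applies to it. Otherwise
$$\theta_{j+1}-\mu=\tfrac13(\theta_j-\mu)+\tfrac23(s_n+M_n+M_n').\tag{8}$$
Subadditivity, (5), (7) and Lemma 4 give $\mathbb EY_{j+1}\le\frac13\mathbb EY_j+O(C2^{-j})$. Hence $\mathbb EY_j=O(C/n)$ for large $j$.

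In an alert round, let $g=\langle z_t-x^*,\mu\rangle$. We have
$$\frac{A_{t-1}}n=\Big(\frac12+\frac{t-1}n\Big)\mu+v,\qquad v=\tfrac12(\theta_j-\mu)+s_{t-1}+M_n+M'_{t-1}.$$
By (2), $\sum_i\delta_i|z_{ti}-x_i^*|\le g$. Cauchy–Schwarz then gives
$$\Psi(x^*)-\Psi(z_t)\le2\sum_i\sqrt{|z_{ti}-x_i^*|}\le4\sqrt{Cg}.$$
By the optimality of $z_t$,
$$\frac g4-\psi_{1/4}(v)\le\frac{\langle z_t-x^*,A_{t-1}\rangle}n\le28\sqrt{Cg/n}.$$
Thus $g\le8\psi_{1/4}(v)+O(C/n)$. Finally,
$$\psi_{1/4}(v)\le\tfrac12Y_j+\psi_{1/18}(s_{t-1})+\psi_{1/18}(M_n)+\psi_{1/18}(M'_{t-1}),$$
and the right side has expectation $O(C/n)$. The points $z_t$ therefore cost $O(C)$ over the epoch.

Now sum over $j\le\log_2T+1$. The early epochs cost $O_*(1)$. The terms $O_*(1/j)$ and the epochs with $w>1$ together add $O_*(\sqrt{\log T})$. ∎

## 6 Extension to Four-wise Independence

Under 4-wise independence, the average of $t$ losses deviates from $\mu$ by any fixed amount with probability $O_*(t^{-2})$. Following the leader then has bounded regret under full information. Theorem 1 fails under semi-bandit feedback too.

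**Theorem 3.** *Let $d=m^2$, and let $\mathcal X$ consist of the empty set and all $m$-sets. Let $\mu_i=\Delta/m$ for all $i$, with $0<\Delta\le1/16$. Then $C_{sto}=C=d^{3/2}/(4\Delta)$. However, a consistent semi-bandit learner has*
$$R_T=O\Big(\frac d\Delta\log T\Big)+O_*(1)$$
*on every 4-wise independent sequence with mean $\mu$. Its regret is polylogarithmic on every 4-wise independent sequence whose mean has a unique minimizer.*

*Proof.* Here $x^*=0$ and $r_\mu(\alpha)=\frac\Delta m\sum_iu_i(\alpha)$. Maximizing (1) coordinatewise gives the stated value, which a symmetric $\alpha$ attains.

Let $h$ be the least power of two with $h\ge2^{13}d/\Delta^2$. Use epochs of length $2^j$, and play arbitrarily in the first $O_*(1)$ of them. Split each later epoch into $h$ equal parts. In one uniformly random round of each part, play a uniformly random $m$-set. For each $m$-set $y$, sum over these rounds to form
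$$\hat g_{j,y}=\frac mh\sum_t\langle y,X_t\circ\ell_t\rangle.$$

In epoch $j$, test whether for every $m$-set $y$ the median of $\hat g_{l,y}$ over $0.6j\le l<j$ is at least $\Delta/2$. If so, play the empty set in the other rounds of the epoch. If not, run a fresh copy of Algorithm 1 on those rounds.

Given the losses, the estimates are independent across epochs and unbiased for the epoch averages. Their variance is at most $2d/h$, because $\mathbb E\langle y,X_t\rangle^2\le2$. Each therefore errs by more than $\Delta/4$ with probability at most $2^{-8}$. At least half of $N$ such estimates err with probability at most $2^{-3N}$.

Let $\mu'$ be the true mean. By the fourth moment bound, the average loss of epoch $l$ is within $\Delta/4$ of $\mu'$ in $\ell_1$ norm, except with probability $O_*(4^{-l})$. So, except with probability $O_*(2^{-1.2j})$, every median is within $\Delta/2$ of $\langle y,\mu'\rangle$. The exceptions cost $O_*(1)$ in total.

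Outside the exceptions, the test passes if $\mu'=\mu$, and the epoch then costs $h\Delta$. The test fails if the empty set is suboptimal. Theorem 2 now gives consistency and the last claim. ∎

## 7 Conclusions

On every action set, and for all means with small gaps, the self-bounding program of ZLW determines the optimal regret under pairwise independence, once the arms of the optimal action are included. Any improvement of $C_{sto}$ by more than a universal factor must use more than 3-wise independence. On some instances, 4-wise independence is enough for a polynomial improvement.

Our constants are far from sharp, and we have not addressed running time. We do not know whether the original algorithm of ZLW attains the optimal order under pairwise independence.

## References

- B. Abélès, E. Clerico, H. Flynn and G. Neu. Linear bandits with non-i.i.d. noise. arXiv:2505.20017, 2025.
- P. Auer and C.-K. Chiang. An algorithm with nearly optimal pseudo-regret for both stochastic and adversarial bandits. COLT, 2016.
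- I. Benjamini, O. Gurel-Gurevich and R. Peled. On k-wise independent distributions and Boolean functions. arXiv preprint, 2012.
- S. Bubeck and A. Slivkins. The best of both worlds: stochastic and adversarial bandits. COLT, 2012.
- I. Caragiannis, N. Gravin, P. Lu and Z. Wang. Relaxing the independence assumption in sequential posted pricing, prophet inequality, and random bipartite matching. WINE, 2021.
- B. Chen and J. Honda. A polynomial-time best-of-both-worlds algorithm for matroid semi-bandit problems. arXiv:2611.30104, 2026.
- R. Combes, S. Magureanu and A. Proutiere. Minimal exploration in structured stochastic bandits. NeurIPS, 2017.
- C. Dann, C.-Y. Wei and J. Zimmert. A blackbox approach to best of both worlds in bandits and beyond. COLT, 2023.
- D. Freedman. On tail probabilities for martingales. Annals of Probability, 1975.
- T. Graves and T. L. Lai. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. SIAM Journal on Control and Optimization, 1997.
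- S. Grünewälder and A. Khaleghi. Approximations of the restless bandit problem. JMLR, 2019.
- S. Ito. Hybrid regret bounds for combinatorial semi-bandits and adversarial linear bandits. NeurIPS, 2021.
- B. Kveton, Z. Wen, A. Ashkan and C. Szepesvári. Tight regret bounds for stochastic combinatorial semi-bandits. AISTATS, 2015.
- T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. Advances in Applied Mathematics, 1985.
- S. Narayanan. Pairwise independent random walks can be slightly unbounded. RANDOM, 2019.
- T. Tsuchiya, S. Ito and J. Honda. Further adaptive best-of-both-worlds algorithm for combinatorial semi-bandits. AISTATS, 2023.
- C.-Y. Wei and H. Luo. More adaptive algorithms for adversarial bandits. COLT, 2018.
- O. Zadorozhnyi, G. Blanchard and A. Carpentier. Restless dependent bandits with fading memory. arXiv:1906.10454, 2019.
- J. Zimmert, H. Luo and C.-Y. Wei. Beating stochastic and adversarial semi-bandits optimally and simultaneously. ICML, 2019. arXiv:1901.08779.
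- J. Zimmert and Y. Seldin. An optimal algorithm for stochastic and adversarial bandits. AISTATS, 2019.

## A Omitted Details for the Proof of Theorem 1

### A.1 Duality

*Proof of Lemma 1.* All gaps are positive, so the maximum in (1) is attained. Each arm lies in some set $y\oplus x(\theta)$, and the square root has infinite slope at zero. Hence $u_i>0$.

The optimality condition for $\alpha_y$ is (2). Optimality under scaling of $\alpha$ gives $\frac12\sum_i\sqrt{u_i}=r_\theta(\alpha)$, and the identities follow. For the last claim, sum the inequalities $\sqrt{u_i}\le u_i\delta_i'+1/(4\delta_i')$ and use $\sum_iu_i\delta_i'\le r_\theta(\alpha)$. ∎

### A.2 The 3-wise independent sequence

*Proof of Lemma 2.* View $\{\pm1\}^\nu$ as a group of order $Q=2^\nu$. By Fourier inversion, it suffices that
$$\mathbb E\big[\chi(b_s)\chi'(b_t)\chi''(b_u)\big]=0$$
for all distinct $s,t,u$ and all characters $\chi,\chi',\chi''$ that are not all trivial.

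**A negatively correlated block.** Let $n$ be a large multiple of $Q$. We use three laws on sequences of length $n$. Each is exchangeable and invariant under multiplying all terms by one group element. A moment can then be nonzero only if the product of its characters is trivial. This leaves
$$m_2=\mathbb E[\chi(b_1)\chi(b_2)],\qquad m_3=\mathbb E[\chi(b_1)\chi'(b_2)(\chi\chi')(b_3)],$$
for distinct nontrivial $\chi,\chi'$.

- *Balanced:* a random ordering of $n/Q$ copies of each element. Every nontrivial character sums to zero along the sequence. This gives $1+(n-1)m_2=0$ and $2m_2+(n-2)m_3=0$.
- *One element omitted:* choose $g$ uniformly, then sample i.i.d. from the other elements. Given $g$, the mean of $\chi$ is $-\chi(g)/(Q-1)$. Thus $m_2=(Q-1)^{-2}$ and $m_3=-(Q-1)^{-3}$.
- *Uniform i.i.d.:* $m_2=m_3=0$.

Mix these laws with weights $p$, $p'$ and $1-p-p'$, where
$$p=\frac{(n-1)(n-2)}{2n(n-2Q)},\qquad p'=\frac{2p(Q-1)^3}{(n-1)(n-2)}.$$
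As $n\to\infty$ we have $p\to1/2$ and $p'\to0$, so the weights are valid for large $n$. The mixture $\mathcal P_n$ has $m_2=-1/(2n)$ and $m_3=0$.

**Planted prefixes.** Fix a large multiple $n_0$ of $Q$. Divide time into the blocks $I_0=[1,n_0]$ and $I_k=(L_{k-1},L_k]$ for $k\ge1$. Let $h_k$ be the Haar function equal to $1$ on $[1,L_{k-1}]$, to $-1$ on $I_k$, and to $0$ afterwards. Summing a geometric series gives
$$\sum_{k\ge1}\frac{h_k(s)h_k(t)}{L_k}=\begin{cases}1/|I|&\text{if $s,t$ lie in the same block $I$,}\\0&\text{otherwise.}\end{cases}\tag{9}$$

Draw the whole sequence from the following mixture.

1. For each nontrivial $\chi$, each $\sigma=\pm1$ and each $k\ge1$, with probability $1/(8L_k)$ draw the $b_t$ independently, with density $1+\sigma h_k(t)\chi$ relative to the uniform law. These probabilities sum to $(Q-1)/(4n_0)\le1/2$.
2. With probability $1/2$, draw the blocks independently, block $I$ from $\mathcal P_{|I|}$.
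3. Otherwise draw a uniform i.i.d. sequence.

In the first part, moments with one or three nontrivial characters cancel between the two signs $\sigma$. A moment with two nontrivial characters vanishes unless they are equal. By (9), it then contributes $1/(4|I|)$ if both times lie in one block $I$, and zero otherwise. The second part contributes $-1/(4|I|)$ to exactly these moments, and zero to all others. So all the required moments vanish.

Finally, let $E_{l,k}$ be the event that the component with $\chi(b)=b^l$, $\sigma=1$ and index $k$ is chosen. ∎

## B Omitted Details for the Proof of Theorem 2

### B.1 Calm rounds

Let $W_t$ be the value of $W$ after round $t$. Let $\delta^\pm$ be the vectors that Lemma 1 associates with $\alpha^\pm$.

**Lemma 6.** *Before and after each calm round, $\bar x$ is the unique minimizer of both $G^+$ and $G^-$, and for all $y$,*
$$|\langle y-\bar x,W\rangle|\le3c\Delta_y(\theta),\qquad\sum_{i\in y\oplus\bar x}\delta_i^\pm\le6c\Delta_y(\theta).\tag{10}$$
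*In a marked round, $p_i\ge Kw/B$, and for both signs*
$$|e_i|\le\delta_i^\pm/12,\qquad\mathbb E[e_i^2]\le(\delta_i^\pm)^2/(2B).\tag{11}$$
*The expectation is over the action drawn in that round.*

*Proof.* Initially $G^\pm=c\theta$. Suppose that the first claim holds before a marked round. If $\bar x_i=0$, then $p_i=u_i(\beta)$. If $\bar x_i=1$, then $p_i\ge1/2\ge u_i(\beta)$. In both cases
$$Bp_i\ge K\max\{u_i(\alpha^\pm),w\}\ge K\sqrt{u_i(\alpha^\pm)}.$$
Since $|e_i|\le3/(Bp_i)$ and $\mathbb Ee_i^2\le9/(B^2p_i)$, we obtain (11).

By (2) and (11), adding $\pm e$ to $G^\pm$ keeps every gap relative to $\bar x$ positive. So does adding $c\theta/B$. This proves the first claim by induction. Positivity for both signs, together with $k\le2B$, gives the first bound in (10). It follows that $\Delta_y(G^\pm)\le6c\Delta_y(\theta)$, and (2) gives the second. ∎

### B.2 Adversarial regret

*Proof of Lemma 3.* Every $x\in\mathrm{Conv}(\mathcal X)$ satisfies
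$$\|x-x^*\|_1\le C_{adv},\qquad|\Psi(x)-\Psi(x^*)|\le2C_{adv},\qquad\sum_i\min\{\sqrt{x_i},1-x_i\}\le C_{adv}.$$
Put $z_t=\bar x$ in calm rounds. Marking and mixing cost at most $2C_{adv}(B+\epsilon n)=O(C_{adv}\sqrt n)$ in expectation. By unbiasedness, it remains to bound $\mathbb E\sum_t\langle z_t-x^*,\hat\ell_t\rangle$.

**Calm rounds.** Here $A_t=(n/2+t)\theta+nW_t$, which $\bar x$ minimizes by (10). Thus
$$\langle z_t-x^*,\hat\ell_t\rangle=\Delta_{x^*}(A_{t-1})-\Delta_{x^*}(A_t).$$

**Alert rounds.** Let
$$\Phi(A)=\min_{x\in\mathrm{Conv}(\mathcal X)}\ \langle x-x^*,A\rangle+(\Psi(x)-\Psi(x^*))/\eta.$$
Then $|\Phi(A)+\Delta_{x^*}(A)|\le2C_{adv}/\eta$. The point $z_t$ lies in $(0,1)^d$, since $\Psi$ has infinite slope at the boundary. Writing $D_\Psi$ for the Bregman divergence, optimality of $z_t$ gives
$$\langle z_t-x^*,\hat\ell_t\rangle\le\Phi(A_t)-\Phi(A_{t-1})+\max_{x\in[0,1]^d}\big(\langle z_t-x,\hat\ell_t\rangle-D_\Psi(x,z_t)/\eta\big).$$

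The maximum splits over coordinates. Consider one coordinate, with $z=z_{ti}$ and $\lambda=\hat\ell_{ti}\ge-1$. Keeping only the divergence of $-\sqrt x$ bounds its contribution by
$$\frac{z\lambda^2}{\lambda+1/(2\eta\sqrt z)}\le4\eta z^{3/2}\lambda^2.$$
If $z\ge1/2$, then $\eta\lambda\le1$. Keeping only the other divergence gives the bound
$$\frac{1-z}\eta\big(\exp(\eta\lambda)-1-\eta\lambda\big)\le\eta(1-z)\lambda^2.$$
The conditional mean of $\lambda^2$ is at most $4/p_i\le8/z$. The expected contribution is therefore at most $64\eta\min\{\sqrt z,1-z\}$. Summing over arms and rounds proves the first claim.

**Change of epoch.** If the epoch ends alert, then $n\theta_{j+1}=\frac23A_n$. If it ends calm, then by (10) $\bar x$ minimizes both $n\theta_{j+1}$ and $A_n-n\theta_{j+1}$. The second claim follows in either case. ∎

### B.3 One open epoch

**Lemma 7.** *Condition on the loss sequence and on the history before an open epoch. Let $\rho\in\{\rho_0,2\rho_0\}$, $Z=\psi_\rho(\theta-\mu)$ and $\mathcal E=\frac1n\sum_{t\le n}\|s_t\|_\delta^2$. Then:*

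- *(a) $\psi_{2\rho}(\theta+W_\tau-\mu)\le2Z$;*
- *(b) $Z\,\mathbb P(\tau=n)\le Z/8+\|s_n\|_\delta^2/\rho$;*
- *(c) $\mathbb E\,\psi_{18\rho}(M_n)\le18Z+\mathcal E/(8\rho)$.*

*Proof.* The claims are immediate if the first check raises the alarm, so assume that it does not. Put $H_y=\rho\Delta_y+Z$, so that $|\langle y-x^*,\theta-\mu\rangle|\le H_y$. By (6),
$$c\big(\Delta_y(\theta)+\Delta_{x^*}(\theta)\big)\le c(2\Delta_y+3Z)\le H_y/50.$$
Apply (10) to both $y$ and $x^*$. This gives $\sum_{i\in y\oplus x^*}\delta_i^+\le6H_y/50$ and
$$|\langle y-x^*,W_t\rangle|\le H_y/10.\tag{12}$$
In particular, (a) holds.

The increment of $M$ in a calm round is $e\,\mathbb I\{\text{marked}\}$ minus its conditional mean. By (11) and Minkowski's inequality, the martingale $\langle y-x^*,M_t\rangle$ has increments at most $H_y$ in absolute value, with conditional variances at most $H_y^2/(100n)$. Also,
$$M_t+s_t=W_t+\tfrac tn(\theta-\mu)\qquad\text{for }t\le\tau.\tag{13}$$

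**(b)** Assume $Z>0$, and let $y$ attain it. Then $|\langle y-x^*,\theta-\mu\rangle|=H_y$. If $|\langle y-x^*,s_n\rangle|\ge H_y/2$, then (5) gives
$$\|s_n\|_\delta^2\ge H_y^2/(4\Delta_y)\ge\rho Z,$$
and we are done. Otherwise, by (12) and (13), the event $\tau=n$ forces $|\langle y-x^*,M_n\rangle|\ge0.4H_y$. By Chebyshev's inequality this has probability at most $1/16$.

**(c)** By (12) and (13),
$$|\langle y-x^*,M_t+s_t\rangle|\le2H_y\qquad\text{for all $y$ and all }t\le\tau.\tag{14}$$
Since $M_n=M_\tau$, we get $\psi_{18\rho}(M_n)\le2Z+\psi_{16\rho}(s_\tau)$. To bound the last term, we show that a fast excursion of $s$ is unlikely to precede the alarm.

Fix $h>16Z$. Let $t_1$ be the first time with $\psi_{16\rho}(s_{t_1})\ge h$. If there is none, then $\mathbb P(\psi_{16\rho}(s_\tau)\ge h)=0$. Otherwise choose $y$ with
$$L:=|\langle y-x^*,s_{t_1}\rangle|\ge16\rho\Delta_y+h\ge16H_y.$$
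Let $t_0<t_1$ be the last earlier time with $|\langle y-x^*,s_{t_0}\rangle|\le L/2$. Under our conditioning, $y$, $t_0$ and $t_1$ are deterministic. For $t_0<t\le t_1$, (5) gives $\|s_t\|_\delta^2\ge L^2/(4\Delta_y)\ge16\rho h$. Therefore
$$\vartheta:=\frac{t_1-t_0}n\le\frac{\mathcal E}{16\rho h}.$$

If $\tau\ge t_1$, then by (14) the martingale $\langle y-x^*,M_t\rangle$ moves by at least $L/2-4H_y\ge4H_y$ between $t_0$ and $t_1$. It must first move by $H_y$, overshooting by at most $H_y$, and then move by $H_y$ again. By Doob's inequality, each of the two moves has conditional probability at most $\vartheta$. Hence
$$\mathbb P\big(\psi_{16\rho}(s_\tau)\ge h\big)\le\min\Big\{1,\Big(\frac{\mathcal E}{16\rho h}\Big)^2\Big\}.$$
Integrating over $h$ gives $\mathbb E\psi_{16\rho}(s_\tau)\le16Z+\mathcal E/(8\rho)$. ∎

### B.4 Accuracy of the reference

We use Freedman's (1975) inequality. If a martingale starts at zero, has increments at most $b$ in absolute value, and has total conditional variance at most $v$, then its absolute value ever reaches $x$ with probability at most $2\exp(-x^2/(2v+2bx))$. Let $\Delta_{\min}$ be the least positive gap.

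*Proof of Lemma 4.* Along the way we also show that, for each fixed $\zeta>0$ and large $j$,
$$\mathbb P\big(j\text{ is open and }\|\theta_j-\mu\|_1>\zeta\big)\le\exp(-\Omega_*(\sqrt j)).\tag{15}$$

**Alert errors.** For large $j$, each coordinate of $M'$ has increments at most $2d/j^2$ and total conditional variance at most $4d/j^2$. So $\max_t\|M_t'\|_1$ exceeds any fixed positive level with probability $\exp(-\Omega_*(j^2))$, and it is always $O_*(2^j)$. Now $\psi_\rho(v)\le\|v\|_1$, and $\psi_\rho(v)=0$ when $\|v\|_1\le\rho\Delta_{\min}$. Hence, for each fixed $\rho>0$,
$$\mathbb E\max_t\psi_\rho(M_t')\le\exp(-\Omega_*(j^2)).\tag{16}$$
This proves the third bound.

**The start of a stage.** Let $J$ be the first epoch of a stage. If $J$ is open, then the previous stage was either alert throughout or calm throughout.

Suppose first that it was alert throughout. Iterating (8), with superscripts denoting epochs, gives
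$$\theta_J-\mu=3^{-J/2}(\theta_{J/2}-\mu)+\sum_{l=1}^{J/2}2\cdot3^{-l}\big(s^{(J-l)}+M'^{(J-l)}\big),$$
where each error is taken at the end of its epoch. The update rules imply $\|\theta_j\|_\infty=O(d2^j)$, so the first term tends to zero deterministically. By convexity and (7), the weighted sum of the $s^{(J-l)}$ has expected squared $\delta$-norm at most
$$\sum_{l\ge1}2\cdot3^{-l}\cdot4C\,2^{l-J}=16C2^{-J}.$$
By (5) and (16), this case contributes $O(C2^{-J})$ to $\mathbb E\psi_{2\rho_0}(\theta_J-\mu)$. By Markov's inequality and the tail bound on $M'$, it contributes $O_*(2^{-J})$ to the probability in (15).

Suppose next that the previous stage was calm throughout. Its reference $\theta$ was fixed and had $\|\theta\|_\infty\le2$, so $\psi_{\rho_0}(\theta-\mu)\le3d$. Apply Lemma 7(b) with $\rho=\rho_0$ to its $J/2$ epochs in turn, and use (7). For large $J$,
$$\mathbb E\big[\psi_{\rho_0}(\theta-\mu)\,\mathbb I\{\text{calm throughout}\}\big]\le3d\,8^{-J/2}+\sum_{l\ge1}8^{1-l}O(C2^{l-J})=O(C2^{-J}).$$
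By Lemma 7(a), this case also contributes $O(C2^{-J})$ to $\mathbb E\psi_{2\rho_0}(\theta_J-\mu)$.

For (15) in this case, note that $\theta_J-\mu=s_n+M_n$, with the errors of epoch $J-1$. In that epoch $p_i\ge Kw/B$ with $w=\sqrt{J-1}$. Each coordinate of $M$ therefore has increments and total conditional variance at most $1/w$. Freedman's inequality and (7) give the required bound.

**Within a stage.** The reference stays fixed while epochs remain open, and $J>j/2$. This proves (15).

Let $a_j$ be the first expectation in the lemma. We have shown that $a_J=O(C2^{-J})$. Within the stage, Lemma 7(b) with $\rho=2\rho_0$ gives $a_{j+1}\le a_j/8+O(C2^{-j})$. Hence $a_j=O(C2^{-j})$, which is the first bound.

The second bound follows from the first, Lemma 7(c) and (7), since $36\rho_0\le1/18$ and $M_n=0$ in epochs that are not open. ∎

### B.5 Cost of monitoring

*Proof of Lemma 5.* Put $\zeta=\min\{1,c\Delta_{\min}/8\}$. Call an open epoch *typical* if
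$$\|\theta-\mu\|_1\le\zeta\qquad\text{and}\qquad2B\max_t\|s_t\|_1\le\zeta.$$
The vector $s_t$ moves by at most $2d/n$ per round in $\ell_1$ norm. Chebyshev's inequality on a grid of $O_*(B)$ times thus shows that the second condition fails with probability $O_*(B^3/n)$. Together with (15), the probability that epoch $j$ is open but not typical decays faster than any power of $j$. Such an epoch has at most $2B$ marks, so its contribution to both claims is negligible.

Condition on the losses and on the history before a typical epoch. Then $\bar x=x^*$, $\|\theta\|_\infty\le2$ and $\Delta_y/2\le\Delta_y(\theta)\le2\Delta_y$. In particular, $V(\theta)\le2C$.

For the analysis, extend the epoch with losses equal to $\mu$, and continue the calm rounds until the alarm. Let $\kappa\le2B$ be the total number of marks. The real calm period is an initial part of this run.

**Drift at a mark.** The wait for the next mark is geometric with parameter $B/n$. Let $\bar\ell$ be the conditional mean of the loss vector at that mark. Summation by parts against the decreasing geometric weights gives $\|\bar\ell-\mu\|_1\le2B\max_t\|s_t\|_1\le\zeta$. The next increment $e$ has conditional mean $(\bar\ell-\theta)/B$, so
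$$|\langle y-\bar x,\mathbb Ee\rangle|\le\frac{2\zeta}B\le\frac c{2B}\Delta_y(\theta).\tag{17}$$

**The potential.** We treat the sign $+$; the other sign is identical. Let $G_k$ and $\alpha_k$ be the values of $G^+$ and $\alpha^+$ after $k$ marks. Put
$$r_k=r_\theta(\alpha_k),\qquad U_k=V(G_k)+\frac cBr_k.$$
We have $G_{k+1}=G_k+e+c\theta/B$. Evaluating (1) for $G_k+e$ at $\alpha_{k+1}$ shows that $U_{k+1}\le V(G_k+e)$.

The numbers $\delta_i^++(1-2\bar x_i)e_i$ are positive and satisfy (2) for $G_k+e$. For $|z|\le\delta/2$ we have $1/(\delta+z)\le1/\delta-z/\delta^2+2z^2/\delta^3$. Lemma 1 therefore gives
$$U_{k+1}\le V(G_k)-\sum_y\alpha_{k,y}\langle y-\bar x,e\rangle+\sum_i\frac{e_i^2}{2(\delta_i^+)^3}.$$
Take expectations given the first $k<\kappa$ marks. By (11) and (17),
$$\mathbb EU_{k+1}\le\Big(1+\frac1B\Big)V(G_k)+\frac c{2B}r_k\le\Big(1+\frac1B\Big)U_k-\frac c{2B}r_k.$$
So $(1+1/B)^{-k}\big(U_k+\frac c{2B}\sum_{l<k}r_l\big)$ is a supermartingale up to time $\kappa$. Also $U_0\le2V(c\theta)=2V(\theta)/c\le4C/c$. Since $\kappa\le2B$,
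$$\mathbb E\Big[U_\kappa+\frac c{2B}\sum_{k<\kappa}r_k\Big]=O(C).\tag{18}$$

**Cost.** The expected gap at a mark is at most
$$2r_\theta(\beta)\le\frac{2K}B\big(r_\theta(\alpha^+)+r_\theta(\alpha^-)+2w\Gamma\big).$$
By (18) for both signs, the expected total is $O(C+w\Gamma)$.

**Alarms.** By Chebyshev's inequality, $2B$ marks occur within the real epoch with probability at most $1/B$. For large $j$ we have $Kwd/B\le1/4$. An alarm caused by $\|\beta\|_1>1/2$ then forces $\|\alpha_\kappa\|_1\ge B/(8K)$ for one of the signs. For that sign, Lemma 1 gives
$$U_\kappa\ge\frac12\sum_i\sqrt{u_i(\alpha_\kappa)}\ge\frac12\sqrt{\frac B{8K}}.$$
By (18) and Markov's inequality, this has probability $O_*(B^{-1/2})=O_*(j^{-4})$. ∎
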